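# Near-Optimal Markov Controls with Strong Solutions for Nondegenerate Diffusions with Controlled Covariance

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The subject of this paper is the relation between two ways of controlling the equation

$$dx=f(t,x,u)\,dt+\sigma(t,x,u)\,dw .$$

In the duality theory of Bismut [2], the Brownian motion $w$ and the information σ-fields are fixed in advance, and a control is any nonanticipating process. In dynamic programming, a control is a function $\alpha(t,x)$ of the present state. Bismut closes [2] by pointing out what separates the two problems: $x$ and $w$ need not generate the same σ-fields. For a discontinuous $\alpha$, the closed-loop equation may have only a weak solution, and $\alpha(t,x_t)$ is then not a function of the noise.

We show that the two problems have the same value under the following assumptions. The horizon is finite and the control set is compact. The data are nonrandom, continuous and of the usual growth, $f$ and $\sigma$ are Lipschitz in $x$, and $\sigma\sigma^*$ is positive definite. Finally, at almost every point where the control acts on $\sigma$, it also acts on $\sigma\sigma^*$. This last condition is automatic when $\sigma$ is symmetric and positive definite.

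We obtain ε-optimal Markov controls whose closed-loop equation has a pathwise unique strong solution (Theorem VI-1). When $\sigma$ is square, the state and the noise then generate the same σ-fields. The dimension is arbitrary, and the control set need not be convex or connected. The result comes from a stronger one: such feedbacks are dense, for convergence in measure, among all Borel feedbacks (Theorem V-1).

If $\sigma$ does not depend on the control, every Borel feedback has a strong solution, by the theorem of Zvonkin and Veretennikov [18, 16]; see [1, 7] for recent work on near-optimal feedbacks with uncontrolled $\sigma$. If $\sigma$ is controlled, Krylov [10, Chap. 5] obtains ε-optimal Markov controls by regularizing a feedback, under convexity assumptions. In general he uses randomized strategies, or strategies depending on an auxiliary process [10, 11]. Cox and Robinson [5] ask whether the two values agree in a degenerate stationary problem, which is not covered here.

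Regularization is impossible when the control set has two points, because every nontrivial feedback then makes $\sigma$ jump. Pathwise uniqueness with a jump is known in dimension one (Nakao [14], Le Gall [13]), and for some equations that reduce to that dimension [9, 15]. The multidimensional theorems [3, 4, 12] impose Sobolev-type conditions, which exclude a jump across a hypersurface.

Our method is to let the switching surface oscillate at all scales, along a fixed deterministic sum of sawtooth functions. Each tooth advances into the side of larger variance and then jumps back. This reduces the local time of the diffusion on the surface by a fixed factor at each scale (Section 3). The reduction is enough to give pathwise uniqueness in any dimension (Section 4). That time-dependent coefficients can distort the law of a diffusion at all scales is known from the examples of Fabes and Kenig [8]. Prokaj [15] restores uniqueness in Tanaka's equation by adding an independent noise, and logarithmic test functions like that of Section 4 are used in [4]. We do not know of an earlier use of an oscillating surface for the present purpose.

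## 1. Notations

$(\Omega,\mathscr F,\{\mathscr F_t\},P)$ is a filtered probability space satisfying the usual conditions, and $w$ is an $m$-dimensional $\mathscr F_t$-Brownian motion. The state space is $R^d$ and the horizon is $T<+\infty$. $B_R$ is the open ball of radius $R$ centered at $0$, and $\{t\}$ is the fractional part of $t$. The letters $c$ and $C$ denote positive constants which may change from line to line.

We use four known results.

(a) *Krylov's estimate* [10, Chap. 2, §§2, 10]. Let $x$ be an Itô process with bounded coefficients and uniformly positive definite covariance up to its exit time $\zeta$ from $B_R$. Then

$$E\int_0^{\zeta\wedge T}|h(t,x_t)|\,dt\le C\,\|h\|_{L^{d+1}((0,T)\times B_R)}, \tag{1.1}$$

where $C$ depends only on $d,T,R$ and the bounds. Itô's formula holds up to $\zeta\wedge T$ for functions in $W^{1,2}_p((0,T)\times B_R)$, $p>d+1$.

(b) An Itô equation with bounded Borel coefficients and uniformly positive definite covariance has a weak solution [10, Chap. 2, §6].

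(c) Weak existence and pathwise uniqueness give a strong solution [17].

(d) Consider a Bellman equation on $(0,T)\times B_R$ with bounded coefficients. Suppose that its covariance matrices are uniformly positive definite, and uniformly continuous in $x$, uniformly in time and in the control. Then for $p>d+1$ and smooth data on the parabolic boundary, it has a solution in $W^{1,2}_p$ [6].

We also need the theorem of [16, 18] in a local form.

PROPOSITION I-1. *On $[q,q')\times B$, where $B$ is a ball, let $f$ be bounded and Borel. Let $\sigma$ be bounded, uniformly continuous and Lipschitz in $x$, with $\sigma\sigma^*$ uniformly positive definite. Two solutions of $dx=f\,dt+\sigma\,dw$ which agree at time $q$ agree as long as they remain in this cylinder.*

*Proof.* We recall the argument, which does not require $\sigma$ to be square. Extend $\sigma$ to all $x$ with the same properties, and extend $f$ by $0$. Let $\mathscr L$ be the generator, and take $p>2d+2$. On a short time interval, the solution $\Phi\in W^{1,2}_p$ of $\partial_t\Phi+\mathscr L\Phi=-f$ with zero terminal value satisfies $|\nabla\Phi|\le 1/2$.

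The process $\xi=x+\Phi(t,x)$ is a local martingale with diffusion coefficient $(I+\nabla\Phi)\sigma$. For two solutions, these coefficients differ by at most

$$C\,|\xi-\xi'|\,\bigl(1+M(t,x)+M(t,x')\bigr),$$

where $M\in L^p$ is the maximal function in $x$ of $|\nabla^2\Phi|$. By (1.1), the last factor is a.s. square integrable in time. So $\xi-\xi'$ solves a linear equation with zero initial value, and it vanishes. We repeat the argument on successive intervals. ∎

## 2. The Problem of Control

### A. *Preliminaries*

$U$ is a compact metric space. The functions $f,\sigma,K$ are defined on $[0,T]\times R^d\times U$, with values in $R^d$, in the $d\times m$ matrices, and in $R$. The function $g$ is real valued on $R^d$. We write $a=\sigma\sigma^*$.

ASSUMPTION II-1. *$f,\sigma,K,g$ are continuous. Uniformly in $(t,u)$, $f$ and $\sigma$ are Lipschitz in $x$, and $K$ and $g$ have polynomial growth.*

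ASSUMPTION II-2. *$a(t,x,u)$ is positive definite for every $(t,x,u)$.*

ASSUMPTION II-3. *For almost every $(t,x)$, if $a(t,x,\cdot)$ is constant on $U$, then $\sigma(t,x,\cdot)$ is constant on $U$.*

By compactness, $a$ is uniformly positive definite on bounded sets.

### B. *Controls and Feedbacks*

DEFINITION II-1. A control is a progressively measurable process $u$ with values in $U$. For $x_0\in R^d$, let $x$ be the solution of

$$dx=f(t,x,u_t)\,dt+\sigma(t,x,u_t)\,dw,\qquad x(0)=x_0. \tag{2.1}$$

We set

$$J(x_0,u)=E\Bigl[\int_0^TK(t,x_t,u_t)\,dt+g(x_T)\Bigr],\qquad V(x_0)=\inf_u J(x_0,u). \tag{2.2}$$

DEFINITION II-2. A feedback is a Borel map $\alpha:[0,T]\times R^d\to U$. It is *strong* if, for every $x_0$, the equation

$$dx=f(t,x,\alpha(t,x))\,dt+\sigma(t,x,\alpha(t,x))\,dw,\qquad x(0)=x_0, \tag{2.3}$$

has a solution adapted to the completed σ-fields of $w$, and pathwise uniqueness holds.

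For a strong feedback, $\alpha(t,x_t)$ is a control, whatever the filtration may be. We write $J(x_0,\alpha)$ for its cost.

EXAMPLE II-1. Let $\sigma$ be symmetric and positive definite. Then $a$ determines $\sigma$, and Assumptions II-2 and II-3 hold.

EXAMPLE II-2. Let $U=\{1,2\}$, and suppose that $a(t,x,1)\ne a(t,x,2)$ almost everywhere. Assumption II-3 holds for any choice of square roots. The only feedbacks which are continuous in $x$ are the functions of time alone.

## 3. An Oscillating Interface

DEFINITION III-1. For $n\ge1$ we set

$$h_n=(n!)^{-3},\qquad \tau_n=h_n^2,\qquad \ell_n=nh_n,\qquad \nu_n=\ell_n/\tau_n . \tag{3.1}$$

Given an integer $n_0\geq 1$, we define

$$\varphi_n(t)=\sum_{k=n_0}^n\ell_k\{t/\tau_k\},\qquad \varphi=\lim_{n\to\infty}\varphi_n. \tag{3.2}$$

The function $\varphi$ is nonnegative and right continuous with left limits. Its supremum tends to $0$ as $n_0\to\infty$. We have

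$$\ell_{n+1}/\ell_n\to0,\qquad \nu_n/\nu_{n+1}\to0,\qquad \ell_{n+1}\nu_n\to0. \tag{3.3}$$

An interval $[i\tau_n,(i+1)\tau_n)$ is called a *period of order $n$*. It is a union of periods of order $n+1$.

Let $n>n_0$, and consider a period of order $n$ with left end $s$. On this period $\varphi_n$ is affine, with slope at least $\nu_n+\nu_{n-1}$, and $\varphi_n\le\varphi$. Also $\varphi(s)=\varphi_{n-1}(s)$. Uniformly in the period and in its points $t$,

$$\varphi(t)-\varphi(s)=\nu_n(t-s)+o(\ell_n),\qquad \varphi_{n-1}(t)-\varphi_{n-1}(s)=o(\ell_n). \tag{3.4}$$

THEOREM III-1. *Let $q\in[0,T)$, and let $\zeta$ be a stopping time with values in $[q,T]$. Let $y$ be a real Itô process on $[q,\zeta]$, with bounded drift $\beta$ and with $d\langle y\rangle=A\,dt$, where $A$ is bounded. Let $\lambda>0$, $0<\kappa\le1$ and $\epsilon=\kappa/50$. Suppose that*

$$\lambda\le A_t\le\lambda(1+\epsilon)\ \text{ if }y_t<\varphi(t),\qquad A_t\ge\lambda(1+\kappa)\ \text{ if }y_t\ge\varphi(t). \tag{3.5}$$

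*Define*

$$D_t=\inf_{q\le s\le t}\bigl((y_s-\varphi(s))^2+t-s\bigr)^{1/2}. \tag{3.6}$$

*Then $\int_q^\zeta dt/D_t<+\infty$ a.s.*

*Proof.* Throughout, $n$ is larger than a nonrandom constant. Call a period of order $n$ *active* if it contains $q$, or if its left end $s$ lies in $(q,\zeta)$ and

$$-\epsilon\ell_n\le y_s-\varphi(s)\le(1+\epsilon)\ell_n. \tag{3.7}$$

Let $N_n$ be the number of active periods of order $n$. We shall prove that $EN_n/\nu_n$ decreases geometrically.

(a) Let $\Omega_n$ be the event that, for every $k\ge n$ and every period $I$ of order $k$, the oscillation of $y$ on $I\cap[q,\zeta]$ is at most $\epsilon\ell_k/4$. Since $\ell_k^2/\tau_k=k^2$, the exponential inequality for martingales gives

$$P(\Omega_n^c)\le C\sum_{k\ge n}(k!)^6e^{-ck^2}\le Ce^{-cn^2}. \tag{3.8}$$

Suppose that $\Omega_n$ holds, and let $I$ be an inactive period of order $n$. By (3.4),

$$|y_t-\varphi(t)|\ge\epsilon\ell_n/2\qquad\text{for }t\in I\cap[q,\zeta). \tag{3.9}$$

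Since $\ell_{n+1}/\ell_n\to0$, $I$ contains no active period of order $n+1$.

(b) Write $\ell=\ell_{n+1}$, $\tau=\tau_{n+1}$ and $z_t=y_t-\varphi_n(t)$. Define a weight

$$p(z)=\begin{cases}1/\lambda&\text{if }-2\epsilon\ell\le z\le(\tfrac12+2\epsilon)\ell,\\ 1/(\lambda(1+\kappa/2))&\text{if }(\tfrac12+2\epsilon)\ell<z\le(1+2\epsilon)\ell,\\ 0&\text{elsewhere.}\end{cases} \tag{3.10}$$

We claim that, on $\Omega_n$, every active period $I'$ of order $n+1$ contained in $(q,\zeta]$ satisfies

$$\int_{I'}A_t\,p(z_t)\,dt\ge\tau. \tag{3.11}$$

Let $s$ be the left end of $I'$. Then $z_s=y_s-\varphi(s)$ lies in $[-\epsilon\ell,(1+\epsilon)\ell]$. By (3.4) at order $n+1$, we have $|z_t-z_s|\le\epsilon\ell/2$ on $I'$.

If $z_s\le(\frac12+\epsilon)\ell$, then $p(z_t)=1/\lambda$ on $I'$, and (3.11) follows from $A\ge\lambda$.

If $z_s>(\frac12+\epsilon)\ell$, then (3.4) shows that $y_t>\varphi(t)$ on the first half of $I'$. Hence $\int_{I'}A\,dt\ge\lambda(1+\kappa/2)\tau$. Since $p(z_t)\ge1/(\lambda(1+\kappa/2))$ on $I'$, (3.11) holds again.

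(c) Let $I$ be a period of order $n$, and let $s_I$ be the larger of $q$ and its left end. On $I\cap[q,\zeta]$ the drift of $z$ is at most $-\nu_n$, because $\nu_{n-1}\ge|\beta|$.

Put $\bar A=\lambda(1+\epsilon)$ and $z_*=-2\epsilon\ell$. Define a bounded nondecreasing function $\Phi$ of class $C^1$ by

$$\Phi'(z)=2\int_z^\infty p\quad(z\ge z_*),\qquad \Phi'(z)=\Phi'(z_*)\,e^{2\nu_n(z-z_*)/\bar A}\quad(z<z_*).$$

When $z_t\ge z_*$, the drift of $\Phi(z_t)$ is at most $-A_t\,p(z_t)$. When $z_t<z_*$, we have $y_t<\varphi_n(t)\le\varphi(t)$, so $A_t\le\bar A$. The drift is then at most $\Phi'(z_t)(A_t\nu_n/\bar A-\nu_n)\le0$. Itô's formula, which applies because $\Phi'$ is Lipschitz, gives

$$E\Bigl[\int_{I\cap[q,\zeta]}A_t\,p(z_t)\,dt\Bigm|\mathscr F_{s_I}\Bigr]\le\int_R\Phi'\le\Bigl(\frac{\bar A}{\nu_n}+4\ell\Bigr)\int_Rp. \tag{3.12}$$

Now

$$\int_Rp=\frac{\ell}{\lambda}\Bigl(\frac12+4\epsilon+\frac1{2+\kappa}\Bigr),$$

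and

$$(1+\epsilon)\Bigl(\frac12+4\epsilon+\frac1{2+\kappa}\Bigr)\le1-\frac\kappa6+5\epsilon=1-\frac\kappa{15}.$$

Since $\ell\nu_n\to0$, the right side of (3.12) is at most $\mu\,\tau\,\nu_{n+1}/\nu_n$, where $\mu=1-\kappa/20<1$.

(d) The event that $I$ is active belongs to $\mathscr F_{s_I}$. At most two active periods of order $n+1$ are not contained in $(q,\zeta]$. Off $\Omega_n$ we use the bound $N_{n+1}\le(T+1)/\tau_{n+1}$. Combining (a), (b) and (c), we find

$$EN_{n+1}\le2+\mu\,\frac{\nu_{n+1}}{\nu_n}\,EN_n+\frac{C}{\tau_{n+1}}e^{-cn^2}\le C+\mu\,\frac{\nu_{n+1}}{\nu_n}\,EN_n .$$

Since $\sum\mu^{-n}/\nu_n<+\infty$, it follows that

$$EN_n\le C\mu^n\nu_n. \tag{3.13}$$

Suppose that $\Omega_n$ holds and that $D_t<h_n$ for some $t<\zeta$. There is then $s\in[t-\tau_n,t]$, with $s\geq q$, such that $|y_s-\varphi(s)|<h_n<\epsilon\ell_n/2$. By (3.9), $s$ belongs to an active period of order $n$. So the set $\{t:D_t<h_n\}$ has measure at most $2\tau_nN_n$.

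By (3.13),

$$\sum_n\frac{\tau_n\,EN_n}{h_{n+1}}\le C\sum_nn(n+1)^3\mu^n<+\infty.$$

By (3.8), a.s. $\Omega_n$ holds for all large $n$. Splitting the integral over the sets $\{h_{n+1}\le D_t<h_n\}$, and noting that $\{D_t=0\}$ has measure zero, we get the result. ∎

*Remark.* For a Brownian motion and a fixed interface, the integral diverges as soon as the interface is reached. The gain comes from (3.12), in which only the variance *behind* the advancing tooth appears. The time spent in the swept zone is governed by the mean of the two variances, which is larger.

## 4. Pathwise Uniqueness across the Interface

THEOREM IV-1. *Let $B$ be a ball. On $[q,q')\times B$, let $f_\pm$ and $\sigma_\pm$ be bounded Borel functions, uniformly Lipschitz in $x$. Let $\psi$ have bounded derivatives up to order three on $B$. Suppose that, for some $\lambda>0$ and $0<\kappa\le1$,*

$$\lambda\le|\sigma_-^*\nabla\psi|^2\le\lambda(1+\kappa/50),\qquad|\sigma_+^*\nabla\psi|^2\ge\lambda(1+\kappa). \tag{4.1}$$

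*Consider the equation whose coefficients are $(f_-,\sigma_-)$ where $\psi(x)<\varphi(t)$, and $(f_+,\sigma_+)$ where $\psi(x)\ge\varphi(t)$. Two solutions which agree at time $q$ agree as long as they remain in the cylinder.*

*Proof.* Let $x,x'$ be the two solutions, and let $\zeta$ be the first time at which one of them leaves the cylinder. We take $\zeta=q$ outside the event $\{x_q=x'_q\in B\}$. Theorem III-1 applies to $y=\psi(x)$. Let $D$ be the process (3.6).

Put $\theta=\psi(x)-\psi(x')$ and $r=(\theta,x-x')\in R^{1+d}$. Write $dr=b\,dt+S\,dw$, and let $e_1$ be the first basis vector. If $x_t$ and $x'_t$ are on the same side of the interface, then

$$|b|+|S|\le C|r|. \tag{4.2}$$

If they are on opposite sides, then

$$|b|+|S|\le C,\qquad|S^*e_1|\ge c,\qquad|\theta|\ge D. \tag{4.3}$$

The second inequality follows from (4.1). The third holds because $|\theta|\ge|y_t-\varphi(t)|$.

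Let $\eta\in(0,1)$ be a small constant, to be fixed below. For $\delta\in(0,1)$ and $\delta'\in(0,\eta)$, set

$$\begin{gathered}R=(|r|^2+\delta^2)^{1/2},\qquad\Delta=(D\wedge\eta)\vee\delta',\\ Q=(\theta^2+R^2\Delta^2)^{1/2},\qquad G=Q+\eta R.\end{gathered} \tag{4.4}$$

Then $R$ is bounded, $R\Delta\le Q\le2R$, and $\eta R\le G\le3R$. We apply Itô's formula to $\log G$, regarded as a function of $(r,\Delta^2)$.

By (3.6), $D_t^2-t$ is right continuous and nonincreasing. The same is therefore true of $\Delta_t^2-t$. Moreover,

$$0\le\frac{\partial\log G}{\partial(\Delta^2)}=\frac{R^2}{2QG}\le\frac1{2\eta\Delta}.$$

So the variation of $\Delta$, including its jumps, contributes at most $dt/(2\eta\Delta)$.

The derivatives in $r$ are

$$\nabla Q=\frac{\theta e_1+\Delta^2r}{Q},\qquad\nabla^2Q=\frac{e_1\otimes e_1+\Delta^2I-\nabla Q\otimes\nabla Q}{Q}.$$

For a unit vector $\xi$, this gives

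$$Q\,\langle\nabla^2Q\,\xi,\xi\rangle\le\frac{R^2\Delta^2}{Q^2}+\Delta^2+\frac{2|\theta|R\Delta^2}{Q^2}\le\frac{7R^2\Delta^2}{Q^2}.$$

Hence

$$\Bigl|\nabla G-\frac\theta Qe_1\Bigr|\le2\eta,\qquad\nabla^2G\le\Bigl(\frac{7R^2\Delta^2}{Q^3}+\frac\eta R\Bigr)I. \tag{4.5}$$

The drift of $\log G$ due to $r$ is therefore at most

$$\Lambda=\frac{3|b|}{G}+\frac{|S|^2}{2G}\Bigl(\frac{7R^2\Delta^2}{Q^3}+\frac\eta R\Bigr)-\frac{|S^*\nabla G|^2}{2G^2}. \tag{4.6}$$

We distinguish three cases.

(a) *The solutions are on the same side.* From (4.2), $Q\ge R\Delta$ and $G\ge\eta R$, we get $\Lambda\le C_\eta/\Delta$.

(b) *They are on opposite sides, and $D\ge\delta'$.* Then $Q\geq|\theta|\ge D\ge\Delta$, and $|\theta|/Q\ge(1+R^2)^{-1/2}\ge c$. By (4.3) and (4.5), for small $\eta$ we have $|S^*\nabla G|\ge c_1$, where $c_1>0$ does not depend on $\eta$. Using $1/R\le3/G$, we obtain

$$\Lambda\le\frac CG+\frac{CR}{\eta\Delta}+\frac{C\eta}{G^2}-\frac{c_1^2}{2G^2},$$

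with $C$ independent of $\eta$. Fix $\eta$ so small that $C\eta\le c_1^2/4$. The negative term then absorbs the first and third terms, up to a constant. Again $\Lambda\le C_\eta/\Delta$.

(c) *They are on opposite sides, and $D<\delta'$.* Here $R^2\Delta^2/Q^3\le1/Q\le1/D$ and $G\ge\eta\delta$. So $\Lambda\le C_{\eta,\delta}/D$.

Let $\zeta_N$ be the smaller of $\zeta$ and the first time at which $\int_q^tds/(D_s\wedge\eta)$ reaches $N$. At time $q$ we have $G\le2\eta\delta$ on $\{\zeta>q\}$. Since $G\ge\eta R$ and $\Delta\ge D\wedge\eta$, for $t\geq q$ we find

$$E\Bigl[1_{\{\zeta>q\}}\log\frac{R_{t\wedge\zeta_N}}\delta\Bigr]\le\log2+C_\eta N+C_{\eta,\delta}\,E\int_q^{\zeta_N}1_{\{D_s<\delta'\}}\frac{ds}{D_s}. \tag{4.7}$$

The left side does not depend on $\delta'$. The last term tends to $0$ with $\delta'$, by dominated convergence. Now let $\delta\to0$. Monotone convergence gives $r_{t\wedge\zeta_N}=0$ a.s. on $\{\zeta>q\}$. By Theorem III-1, a.s. $\zeta_N=\zeta$ for large $N$. ∎

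## 5. Density of the Strong Feedbacks

Theorem IV-1 requires the two controls to have different variances in the direction normal to the interface. A smooth closed surface has normals in every direction, and cannot always meet this requirement. We use instead thin lenses, whose two faces are nearly flat and meet along an edge that the diffusion never reaches.

Assumptions II-1 and II-2 are in force throughout this section.

### A. *Lenses*

Let $\Pi$ be a bounded open box with closure in $(0,T)\times R^d$, and let $u,v\in U$. We say that $v$ *can be switched to* $u$ *on* $\Pi$ if, for some unit vector $e$,

$$\langle(a(t,x,u)-a(t,x,v))e,e\rangle\ne0\qquad\text{on }\bar\Pi. \tag{5.1}$$

The sign of this expression is then constant. Of the two controls, let $u_-$ be the one with the smaller variance in the direction $e$, and $u_+$ the other.

Use coordinates $y=(y_1,y')$ along $e$ and $e^\perp$. For $\omega>0$, put

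$$\gamma(y')=\omega(1-|y'|^2)^{2d+2},\qquad L=\{|y'|\le1,\ |y_1|\le\gamma(y')\}. \tag{5.2}$$

A *cell* is a set $[t_0,t_1]\times(\bar x+\varrho L)$ contained in $\Pi$. In a cell we write $y=(x-\bar x)/\varrho$. Its *edge* is $[t_0,t_1]\times\Sigma$, where $\Sigma=\{y_1=0,\ |y'|=1\}$. If $d=1$, then $L$ is an interval and there is no edge.

For $|y'|<1$, put $\xi=|y_1|/\gamma(y')$. Where $y_1\ne0$, $\nabla\xi$ is a positive multiple of $\pm e-\xi\nabla\gamma$. We fix $\omega$ so small that (5.1) holds, with the same sign, for all these vectors with $0<\xi\le1$.

Let $0<\eta<1/4$, and choose $n_0$ in (3.2) so that $\sup\varphi<\eta$. Define

$$\psi=\xi-1+\eta\ \text{ if }u_-=u,\qquad\psi=1-\eta-\xi\ \text{ if }u_-=v.$$

DEFINITION V-1. Let $\alpha$ be equal to $v$ near a cell. To *switch* the cell is to redefine $\alpha$, at the points of the cell with $t<t_1$ and $|y'|<1$, by

$$\alpha=u_-\ \text{ if }\psi<\varphi(t),\qquad\alpha=u_+\ \text{ if }\psi\ge\varphi(t). \tag{5.3}$$

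After the switch, $\alpha=v$ near $\{\xi=1\}$. Also $\alpha=u$ on the open set

$$\{t_0<t<t_1,\ |y'|<1,\ \xi<1-2\eta\},$$

which we call the *core*. The core has $1-2\eta$ times the measure of the cell.

By Vitali's covering theorem, finitely many disjoint cells fill all but a fraction $\eta$ of $\Pi$. So if $\alpha=v$ on $\Pi$, switching these cells makes $\alpha$ equal to $u$ on an open subset of $\Pi$ of measure at least $(1-3\eta)|\Pi|$.

PROPOSITION V-1. *Let $d\geq 2$, and let $\alpha$ be a feedback. Suppose that, for some $h\in(0,t_0)$ and some neighborhood $\mathscr N$ of $\Sigma$, we have $\alpha(t,x)=v$ whenever $t_0-h<t\le t_1$ and $x\in\mathscr N\setminus(\bar x+\varrho L)$. Then, for any solution of (2.3), a.s. $(t,x_t)$ never belongs to the edge.*

*Proof.* We may stop $x$ when it leaves a large ball. Put $z(x)=(y_1,|y'|-1)\in R^2$. After shrinking $\mathscr N$, $z$ is smooth on $\mathscr N$, its derivative has rank two, and $\Sigma=\{z=0\}$. Let $\chi\in C_c^\infty(\mathscr N)$ be nonnegative and equal to $1$ near $\Sigma$. Write $L'=\bar x+\varrho L$. We first prove that

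$$E\int\Bigl(\frac{\chi(x_t)}{|z(x_t)|}+\frac{1_{L'\cap\mathscr N}(x_t)}{|z(x_t)|^2}\Bigr)dt<+\infty, \tag{5.4}$$

the integral being taken up to the stopping time.

The function $(|z|^2+\delta^2)^{1/2}$ is convex on $R^2$, and its Hessian has the eigenvalue $(|z|^2+\delta^2)^{-1/2}$. The covariance of $z(x_t)$ is uniformly positive definite. Applying Itô's formula to $\chi\,(|z|^2+\delta^2)^{1/2}$ and letting $\delta\to0$, we bound the first term. By (5.2), the function $1_{L'\cap\mathscr N}|z|^{-2}$ belongs to $L^{d+1}$. So (1.1) bounds the second term.

We now construct a function which is infinite on $\Sigma$ and nearly harmonic. Let

$$b(t,x)=\nabla z\;a(t,x,v)\,\nabla z^* .$$

Shrinking $\mathscr N$ and the support of $\chi$ if necessary, extend $b$ to $[0,T+1]\times R^d$ so that it is bounded, continuous, Lipschitz in $x$ and uniformly positive definite. Let $b^\rho$ be its mollification in $x$ at scale $\rho$. For $t<s$, put $\rho=\sqrt{s-t}$ and

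$$\Gamma(t,s,x)=\int_t^sb^\rho(s',x)\,ds'.$$

Then

$$c\rho^2I\le\Gamma\le C\rho^2I,\qquad\partial_t\Gamma=-b(t,x)+O(\rho),\qquad\nabla\Gamma=O(\rho^2),\qquad\nabla^2\Gamma=O(\rho). \tag{5.5}$$

Let $k(\Gamma,z)$ be the centered Gaussian density on $R^2$ with covariance $\Gamma$. It satisfies $\partial_\Gamma k=\frac12\nabla_z^2k$, and

$$|\partial_\Gamma^{\,l}\nabla_z^{\,j}k|\le C\rho^{-2-j-2l}e^{-c|z|^2/\rho^2}.$$

For $t\le T$ and $x\in\mathscr N\setminus\Sigma$, define

$$H(t,x)=\int_t^{T+1}k(\Gamma(t,s,x),z(x))\,ds.$$

This function is nonnegative and of class $C^{1,2}$, and $H\ge c\log(1/|z|)-C$.

Let $\mathscr L$ be the generator of (2.3), and apply $\partial_t+\mathscr L$ to the integrand. Where $\alpha=v$, the two terms $\mp\frac12\operatorname{tr}(b\nabla_z^2k)$ cancel. By (5.5), what remains is $O(\rho^{-3}e^{-c|z|^2/\rho^2})$. At any other point, the result is $O(\rho^{-4}e^{-c|z|^2/\rho^2})$. Integrating in $s$, we obtain for $t_0-h<t\le t_1$

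$$(\partial_t+\mathscr L)(\chi H)\le C\Bigl(1+\frac\chi{|z|}+\frac{1_{L'\cap\mathscr N}}{|z|^2}\Bigr). \tag{5.6}$$

By (1.1), there is $q\in(t_0-h,t_0)$ such that a.s. $x_q\notin\Sigma$. On the event $\{\chi H(q,x_q)\le N\}$, apply Itô's formula from time $q$ until $t_1$, or until $|z(x_t)|\le\delta$ if this happens first. By (5.4) and (5.6), the probability that this event holds and that $|z(x_t)|\le\delta$ for some $t\in[q,t_1]$ is at most $C_N/\log(1/\delta)$, for small $\delta$. Let $\delta\to0$, and then $N\to\infty$. ∎

### B. *The Approximation Theorem*

THEOREM V-1. *Under Assumptions* II-1, II-2 *and* II-3, *every feedback is the limit, in measure on bounded subsets of $[0,T]\times R^d$, of a sequence of strong feedbacks.*

*Proof.* (a) *Construction.* Let $\alpha^*$ be a feedback, and fix $R>0$ and $u_0\in U$. Let $O$ be the open set of points of $(0,T)\times R^d$ at which $a(t,x,\cdot)$ is not constant. Let $F$ be the closed set of points at which $\sigma(t,x,\cdot)$ is constant. These sets are disjoint, and by Assumption II-3 their union has full measure.

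We begin with $\alpha=\alpha^*$ on $F\cap([0,T]\times B_R)$, and $\alpha=u_0$ everywhere else. At this stage

$$\sigma(t,x,\alpha(t,x))=\sigma(t,x,u_0)\qquad\text{for every }(t,x). \tag{5.7}$$

On $O\cap([0,T]\times B_R)$, approximate $\alpha^*$ in measure by a function which is constant on each of finitely many disjoint open boxes. We choose the boxes with closures in $O$, and so that they exhaust this set up to a small measure.

Take one box, and let $u$ be the corresponding constant. At each point of its closure there are two possibilities. Either $a(t,x,u)\ne a(t,x,u_0)$, or these matrices are equal and, by the definition of $O$, some $a(t,x,v)$ differs from both. By continuity and compactness, we can subdivide the box so that each piece has one of the following properties:

- $u_0$ can be switched to $u$ on the piece;
- for some $v$, $u_0$ can be switched to $v$, and $v$ to $u$, on the piece.

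In the first case we switch finitely many disjoint cells from $u_0$ to $u$. In the second case we switch from $u_0$ to $v$. We then fill most of the cores with boxes, and switch from $v$ to $u$ in these boxes. Taking $\eta$ small, we obtain a feedback $\alpha$ as close as we wish to $\alpha^*$ in measure on $[0,T]\times B_R$. It equals $u_0$ outside a bounded set.

There are finitely many cells. Any two of them are disjoint, unless one is contained in the core of the other. Hence Proposition V-1 applies to every edge.

(b) *Pathwise uniqueness.* Let $\mathscr T$ be the finite set formed by $0$ and the initial and final times of the cells. Call a cylinder $[q,q')\times B$ *good* if the coefficients of (2.3) satisfy on it the hypotheses of Proposition I-1 or of Theorem IV-1.

Every point $(t,x)$ with $t<T$ which is on no edge lies in a good cylinder, and we can take $q<t$ unless $t\in\mathscr T$. Indeed, there are three cases.

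- If the point is outside all the cells, we use (5.7) and Proposition I-1.
- Suppose that it belongs to a cell, with $t<t_1$ and $1-2\eta\le\xi<1$. Near the point, $\psi$ is smooth and $\alpha$ is given by (5.3) for times in $[t_0,t_1)$. By the choice of $\omega$, $|\sigma(u_-)^*\nabla\psi|<|\sigma(u_+)^*\nabla\psi|$ at the point, and the smaller number is positive. By continuity, (4.1) holds on a small cylinder for suitable $\lambda$ and $\kappa$.
- At any other point, $\alpha$ is constant on a small cylinder of the stated kind.

Subcylinders of good cylinders are good. We may therefore restrict ourselves to the countable family in which $q,q'$ are rational or in $\mathscr T$, and $B$ has rational center and radius.

Let $x,x'$ be two solutions of (2.3), and let $S$ be the infimum of the times at which they differ. Outside one null set, $(t,x_t)$ meets no edge, and the conclusion of Proposition I-1 or Theorem IV-1 holds for every cylinder of the family.

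Suppose that $S<T$. Choose a cylinder of the family which contains $(S,x_S)$, with $q\le S$ so close to $S$ that $x$ stays in $B$ on $[q,S]$. If $S\in\mathscr T$, we take $q=S$. Then $x_q=x'_q$, and both solutions remain in the cylinder for some time after $S$. So they agree for some time after $S$, which is a contradiction. The same argument applies to solutions defined up to a stopping time.

(c) *Existence.* Take $N$ so large that $\alpha=u_0$ outside $[0,T]\times B_{N-1}$. In the arguments of $f$ and $\sigma$, replace $x$ by its projection on $\bar B_N$. The resulting closed-loop equation has a weak solution by result (b) of Section 1, and part (b) of this proof applies to it. It has therefore a strong solution.

For different $N$, these solutions agree until they leave the smaller ball. The linear growth of $f$ and $\sigma$ prevents explosion, so they define a strong solution of (2.3). ∎

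*Remark.* Let $U$ be a finite set of symmetric positive definite matrices, and take $\sigma(t,x,u)=u$ and $f=0$. The theorem then says that any Borel diffusion coefficient with values in $U$ is a local limit in measure of coefficients *with values in the same set*, for which the Itô equation has a pathwise unique strong solution.

## 6. Identification of the Two Problems

THEOREM VI-1. *Under Assumptions* II-1, II-2 *and* II-3, *for every $\varepsilon>0$ and $R_0>0$ there is a strong feedback $\alpha$ such that*

$$V(x_0)\le J(x_0,\alpha)\le V(x_0)+\varepsilon\qquad\text{for all }|x_0|\le R_0. \tag{6.1}$$

*In particular, the infimum of the cost over strong feedbacks equals its infimum over all nonanticipating controls.*

*Proof.* The first inequality holds because $\alpha(t,x_t)$ is a control.

For $R>R_0$, let $\zeta$ be the smaller of $T$ and the exit time of $x$ from $B_R$. Let $\tilde g$ be smooth, with $|\tilde g-g|\le\varepsilon/8$ on $\bar B_R$. Put

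$$\tilde J(x_0,u)=E\Bigl[\int_0^\zeta K(t,x_t,u_t)\,dt+\tilde g(x_\zeta)\Bigr].$$

All the moments of $\sup_t|x_t|$ are bounded, uniformly in the control and in $|x_0|\le R_0$. We can therefore fix $R$ so that

$$|J-\tilde J|\le\varepsilon/4 \tag{6.2}$$

for all controls and all these initial points.

By result (d) of Section 1, there is $\tilde V\in W^{1,2}_{d+2}((0,T)\times B_R)$, equal to $\tilde g$ on the parabolic boundary, such that

$$\mathscr H(t,x,u)=\partial_t\tilde V+\tfrac12\operatorname{tr}\bigl(a(t,x,u)\nabla^2\tilde V\bigr)+\langle f(t,x,u),\nabla\tilde V\rangle+K(t,x,u) \tag{6.3}$$

satisfies $\min_u\mathscr H(t,x,u)=0$ almost everywhere. For every control, Itô's formula gives

$$\tilde J(x_0,u)=\tilde V(0,x_0)+E\int_0^\zeta\mathscr H(t,x_t,u_t)\,dt. \tag{6.4}$$

By (1.1), the integrand is nonnegative $dP\otimes dt$ almost everywhere. With (6.2), this gives

$$\tilde V(0,x_0)\le V(x_0)+\varepsilon/4. \tag{6.5}$$

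Since $\mathscr H$ is continuous in $u$, measurable selection provides a feedback $\alpha^*$ with $\mathscr H(t,x,\alpha^*(t,x))=0$ almost everywhere. By Theorem V-1, there are strong feedbacks $\alpha_n$ converging to $\alpha^*$ in measure on $(0,T)\times B_R$.

The function $\sup_u|\mathscr H|$ belongs to $L^{d+1}$. By dominated convergence, $\mathscr H(\cdot,\cdot,\alpha_n)\to0$ in $L^{d+1}$. The constant in (1.1) does not depend on $n$ or on $x_0$. Hence, for large $n$, (6.4) gives

$$\tilde J(x_0,\alpha_n)\le\tilde V(0,x_0)+\varepsilon/2\qquad\text{for all }|x_0|\le R_0.$$

Together with (6.2) and (6.5), this proves (6.1). ∎

COROLLARY. *Suppose that Assumption* II-1 *holds and that $\sigma$ is symmetric and positive definite, or more generally that the three assumptions hold with $m=d$. Then the feedback of Theorem* VI-1 *produces a state $x$ which generates, at every time, the same completed σ-field as $w$.*

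*Proof.* The state is adapted to the σ-fields of $w$. Conversely, $\sigma$ is invertible, and

$$w_t=\int_0^t\sigma(s,x_s,\alpha(s,x_s))^{-1}\bigl(dx_s-f(s,x_s,\alpha(s,x_s))\,ds\bigr). \qquad ∎$$

These results concern ε-optimal controls. They do not say that an exactly optimal feedback is strong. The feedbacks we construct depend on time even when the data do not, and the method gives nothing for stationary feedbacks. We have also left aside degenerate diffusions, and the case where, on a set of positive measure, the control changes $\sigma$ without changing $\sigma\sigma^*$. In that case there is no difference of variances for the oscillating interface to use.
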